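# MEANS THAT ALMOST COMPOSE: A SHARP DIMENSIONAL LIMIT FOR DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A point forecaster that composes across time can be forced into error when the true conditional means do not compose. For a diffusion, the known leading term of this defect is quadratic in the lag $h$. That term can vanish identically, as it does for Lorenz dynamics with isotropic additive noise. We determine how far the cancellation can continue. Let $N=d(d+1)/2$, and consider diffusions in $\mathbb R^d$ with smooth, globally Lipschitz coefficients and nondegenerate noise. If the defect is $o(h^{N+1})$ at every state, then the means compose exactly at all lags. The exponent is sharp in every dimension, and every order $p$ from $2$ to $N+1$ occurs. The order also sets the prediction cost. Fix a Lipschitz budget $L>1$ and a continuous, compactly supported initial density under which the leading coefficient is not almost surely zero. At noise intensity $\epsilon\le1$ and small lags, the least joint excess risk of a composing predictor is $\Theta(\epsilon^2h^{2p})$, with asymptotic constants that match as $L\downarrow1$. With additive noise, quadratic drifts already reach order $d(d-1)/2+1$.

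## 1 INTRODUCTION

Consider the diffusion

$$dX=b(X)\,dt+\sqrt\epsilon\,\sigma(X)\,dW,\qquad X\in\mathbb R^d,\quad 0<\epsilon\le1. \tag{1}$$

Write $a=\sigma\sigma^\top$, let $\Phi_h$ be the flow of $b$, and let $m_h(x)=\mathbb E_x X_h$. Two optimal forecasts of lag $h$ usually differ from one optimal forecast of lag $2h$. Their difference is the *composition defect*

$$\delta_h=m_h\circ m_h-m_{2h}.$$

Anonymous (2027) showed that, under coverage and Lipschitz assumptions, this defect forces excess risk on every exactly composing predictor. That paper gives two ways to detect it. The first is exact: under regularity and uniqueness assumptions, the means compose if and only if

$$a(x):\nabla^2\Phi_h(x)=0\qquad\text{for all }x\text{ and all }h\ge0. \tag{2}$$

The second is local:

$$\delta_h=-\tfrac12\,\epsilon h^2\,a:\nabla^2b+O(h^3). \tag{3}$$

There is a wide gap between the two. Checking (2) requires the whole flow. The coefficient in (3) is explicit, but it is identically zero for the noisy Lorenz system in that paper's experiments. Since $b$ and $a$ are arbitrary functions, one might expect to cancel any number of further coefficients and make the cost of composition smaller than any given power of $h$.

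The dimension prevents this. With nondegenerate noise, cancelling $d(d+1)/2$ coefficients forces (2), even when $b$ and $\sigma$ are not analytic. No smaller number suffices.

**Contributions.**

1. *A finite criterion.* For smooth coefficients and nondegenerate noise, (2) is equivalent to $d(d+1)/2$ explicit identities (Theorem 1).
2. *The cost at each order.* For Lipschitz predictors and continuous, compactly supported initial densities, we give small-lag risk bounds of matching order, uniformly in the noise intensity (Theorem 2).
3. *Sharpness.* Every allowed order is attained with globally Lipschitz coefficients and $a\succeq I$ (Theorem 3).
4. *Consequences.* The Lorenz defect is cubic. Under nondegenerate noise, a connected attractor with more than one point forces a finite order. The same number of coefficients also settles small-noise expansions (Section 5).

## 2 A Finite Criterion for Composition

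Throughout, $b$ and $\sigma$ are $C^\infty$, the flow $\Phi_h$ exists for all $h\ge0$, equation (1) is nonexplosive, and

$$\sup\{\mathbb E_x|X_t|^4:\ x\in K,\ t\le1,\ \epsilon\le1\}<\infty\quad\text{for every compact }K. \tag{4}$$

Smooth, globally Lipschitz coefficients satisfy these conditions. Put

$$N=\frac{d(d+1)}2,\qquad \mathcal A=\tfrac12a:\nabla^2,\qquad \mathcal B=b\cdot\nabla,\qquad v_j=\mathcal B^j\,\mathrm{id}.$$

Operators act componentwise. Thus $v_1=b$, $v_2=Db\,b$, and $\partial_t^j\Phi_t=v_j\circ\Phi_t$. Define the *order* of the pair $(b,a)$ as

$$p=\min\{j+1:\ \mathcal Av_j\not\equiv0\}\in\{2,3,\dots\}\cup\{\infty\}. \tag{5}$$

Section 3 shows that a finite $p$ is the order of $\delta_h$ in $h$.

**Theorem 1** (Finite criterion).

*(a) Either $p\le N+1$ or $p=\infty$.*

*(b) Suppose that $a(x)\succ0$ for every $x$, or that $b$ is real analytic. Then (2) holds if and only if*

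$$\mathcal Av_1\equiv\mathcal Av_2\equiv\dots\equiv\mathcal Av_N\equiv0. \tag{6}$$

*Proof of (a).* Suppose $\kappa=p-1$ is finite, and put $g=\mathcal Av_\kappa$. Define $\mathcal A_0=\mathcal A$ and $\mathcal A_{i+1}=\mathcal A_i\mathcal B-\mathcal B\mathcal A_i$. A commutator with a vector field does not raise the order of a differential operator, and each $\mathcal A_i$ annihilates constants. Hence

$$\mathcal A_i=\tfrac12a_i:\nabla^2+c_i\cdot\nabla,$$

with $a_i$ symmetric and $c_i=\mathcal A_iv_0$. We claim that

$$\mathcal A_iv_j=\begin{cases}0,&i+j<\kappa,\\ g,&i+j=\kappa.\end{cases} \tag{7}$$

For $i=0$ this is the definition of $\kappa$. The induction step follows from $\mathcal A_{i+1}v_j=\mathcal A_iv_{j+1}-\mathcal B(\mathcal A_iv_j)$, whose last term vanishes when $i+1+j\le\kappa$.

Taking $j=0$ in (7) gives $c_i=0$ for $i<\kappa$. Choose a state $x$ and a component $l$ with $g^l(x)\ne0$. By (7), the square matrix

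$$\Big(\tfrac12a_i(x):\nabla^2v_j^l(x)\Big)_{0\le i<\kappa,\ 1\le j\le\kappa}$$

has determinant $\pm g^l(x)^\kappa\ne0$. The symmetric matrices $a_0(x),\dots,a_{\kappa-1}(x)$ are therefore linearly independent, so $\kappa\le N$. □

By part (a), condition (6) makes every Taylor coefficient of $h\mapsto\mathcal A\Phi_h(x)$ vanish. For smooth data this alone does not give (2). However, it says that all the $v_j$ solve one equation, and if that equation is elliptic the flow must be analytic in time. Section A proves part (b) in this way.

**Why part (b) needs a hypothesis.** Let $d=1$, let $\sigma\not\equiv0$ be supported in $[-2,-1]$, and let $b-1$ be a nonzero, nonnegative bump supported in $[0,1]$. Then $\mathcal Av_j\equiv0$ for every $j$. For $x<0$, however, $\Phi_h'(x)=b(\Phi_h(x))$, so $\Phi_h''(x)=(bb')(\Phi_h(x))$. This is nonzero for some $h$, and (2) fails.

## 3 The Prediction Cost at Each Order

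**Proposition 1** (Leading defect). *Let $p\ge2$ be any integer with $\mathcal Av_j\equiv0$ for $j<p-1$, and put $g=\mathcal Av_{p-1}$. As $h\downarrow0$, locally uniformly in $x$ and uniformly in $\epsilon\in(0,1]$,*

$$m_h=\Phi_h+\frac{\epsilon h^p}{p!}\,g+O(\epsilon h^{p+1}),\qquad \delta_h=-\frac{2^p-2}{p!}\,\epsilon h^p\,g+O(\epsilon h^{p+1}). \tag{8}$$

The case $p=2$ is (3). The proof is in Section B.1.

**Corollary 1** (Near composition is exact). *Suppose $b$ and $\sigma$ are globally Lipschitz and $a\succ0$ everywhere. Fix $\epsilon$. If $\delta_h(x)=o(h^{N+1})$ at every $x$, then $m_h=\Phi_h$ and $m_k\circ m_h=m_{h+k}$ for all $h,k\ge0$.*

*Proof.* An order $p\le N+1$ would contradict (8) at a state where $g\ne0$. So (6) holds, and Theorem 1 gives (2). Since $\partial_t\Phi_t=\mathcal B\Phi_t$, Itô's formula shows that $\Phi_{h-t}(X_t)$ is a local martingale on $[0,h]$. It is a martingale because $D\Phi_{h-t}$ is bounded and $\sigma$ grows at most linearly. Taking expectations gives $m_h=\Phi_h$. □

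**Excess risk.** Let $\mu_t$ be the law of $X_t$. Following Anonymous (2027), score two consecutive predictors and their composition by

$$\mathcal R(F_1,F_2)=\|F_1-m_h\|^2_{L^2(\mu_0)}+\|F_2-m_h\|^2_{L^2(\mu_h)}+\|F_2\circ F_1-m_{2h}\|^2_{L^2(\mu_0)}. \tag{9}$$

Let $\mathcal R_L(h,\epsilon)$ be the infimum over measurable $F_1$ and $L$-Lipschitz $F_2$.

**Theorem 2** (Risk at order $p$). *Suppose the order $p$ is finite and $\mu_0$ has a continuous, compactly supported density. Fix $L>1$ and put*

$$\Gamma=\frac{2^p-2}{p!}\,\|\mathcal Av_{p-1}\|_{L^2(\mu_0)}.$$

*Then, as $h\downarrow0$, uniformly in $\epsilon\in(0,1]$,*

$$\frac{\Gamma^2}{L^2+2}-o(1)\ \le\ \frac{\mathcal R_L(h,\epsilon)}{\epsilon^2h^{2p}}\ \le\ \frac{\Gamma^2}{3}+o(1). \tag{10}$$

*The upper bound is achieved by a single autoregressive map, $F_1=F_2$.*

When $\Gamma>0$, Theorems 1 and 2 give a constant $c>0$ such that, for all small $h$ and all $\epsilon\le1$,

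$$\mathcal R_L(h,\epsilon)\ \ge\ c\,\epsilon^2h^{d^2+d+2}. \tag{11}$$

The lower bound in (10) uses the error decomposition of Anonymous (2027, Theorem 1), whose denominator is $L^2+C+1$ for a coverage constant $C$. Here coverage is proved, with $C\to1$ wherever the initial density is bounded below. The two sides of (10) meet as $L\downarrow1$, so that denominator is asymptotically exact in this limit. The proofs are in Sections B.2 and B.3.

## 4 Every Order Is Attained

In dimension one, $N+1=2$, and $b=\sin x$ with $\sigma=1$ attains this order. Higher dimensions require a construction.

**Theorem 3** (Sharpness). *Let $d\ge2$. Among smooth, globally Lipschitz coefficients with $a\succeq I$ everywhere:*

*(a) there is a diffusion with non-affine drift whose means compose exactly;*

*(b) there is a single drift $b$ such that every $p\in\{2,\dots,N+1\}$ is the order of $(b,a)$ for a suitable $\sigma$.*

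Thus none of the following can be lowered: the number of identities in (6), the exponent in Corollary 1, and the exponent in (11).

The difficulty is global. Order $N+1$ requires a positive definite matrix $a(x)$ orthogonal to the Hessians of $v_1,\dots,v_{N-1}$ at every state. Section C first builds an exactly composing nonlinear oscillator for which these Hessians span the entire hyperplane orthogonal to $a(x)$ on some ball. We then perturb the force inside that ball. A small correction of $a$ restores the first $N-1$ identities, while the last one fails. Part (a) also gives a planar counterpart, with state-dependent noise, to the three-dimensional example of Anonymous (2027).

**Proposition 2** (Additive noise). *Let $\sigma=I$.*

*(a) A globally Lipschitz drift has order $2$ unless it is affine.*

*(b) For every $d\ge2$, some quadratic drift has order $d(d-1)/2+1$.*

*(c) For $d=2$, the drift $b=(0,e^{x_1}\sin x_2)$ has the maximal finite order, $4$.*

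*Proof.* (a) If $p>2$, the derivatives of $b$ are bounded harmonic functions. They are constant by Liouville's theorem.

(b) The order is invariant under linear changes of coordinates, so any constant $a\succ0$ may be used. Write $x=(y,x_d)$ and take

$$b=(\Lambda y,\ y^\top Qy),\qquad \Lambda=\operatorname{diag}(\lambda_i),\quad \lambda_i=-2^i,\qquad a=\operatorname{diag}(S,1),\quad S=I+\mathbf 1\mathbf 1^\top.$$

Only the last component of $\mathcal Av_j$ can be nonzero, and it equals

$$\sum_{i,k}S_{ik}Q_{ik}(\lambda_i+\lambda_k)^{j-1}.$$

The $n=d(d-1)/2$ numbers $\lambda_i+\lambda_k$ with $i\le k$ are distinct, and every $S_{ik}$ is nonzero. Solving a Vandermonde system gives a symmetric $Q$ for which the sum is $0$ when $1\le j<n$ and $1$ when $j=n$.

(c) The first components of $v_1,v_2,v_3$ vanish. Their second components are

$$e^{x_1}\sin x_2,\qquad \tfrac12e^{2x_1}\sin2x_2,\qquad \tfrac12e^{3x_1}(\sin3x_2-\sin x_2).$$

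The first two are harmonic, and $\mathcal Av_3=(0,-2e^{3x_1}\sin x_2)$.

In (b) and (c), the first $d-1$ coordinates solve a linear equation. The remaining drift is bounded by a quadratic or exponential function of them, so the standing assumptions hold. □

## 5 Attractors and Small Noise

**The Lorenz system.** Take $\sigma=I$ and

$$b=\big(10(x_2-x_1),\ x_1(28-x_3)-x_2,\ x_1x_2-\tfrac83x_3\big).$$

The bound $x\cdot b\le C|x|^2$ gives the standing assumptions. Direct differentiation gives $\mathcal Av_1=0$ and $\mathcal Av_2=(0,-x_2,38-x_3)$. Hence $p=3$ and

$$\delta_h(x)=\epsilon h^3\,(0,\ x_2,\ x_3-38)+O(\epsilon h^4).$$

For every initial density allowed in Theorem 2, the cost of composition is $\Theta(\epsilon^2h^6)$.

For many drifts, no choice of nondegenerate noise can remove the defect.

**Proposition 3** (Attractors force finite order). *Let $K$ be a compact set with more than one point and with $\Phi_t(K)=K$ for all $t\ge0$. Suppose that, for a connected open set $U\supset K$,*

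$$r_t:=\sup_{x\in U}\operatorname{dist}(\Phi_t(x),K)\to0\qquad(t\to\infty).$$

*If $a\succ0$ everywhere, then $p\le N+1$.*

*Proof.* Otherwise Theorem 1 gives (2). For a unit vector $\ell$ and large $t$, set

$$u_t=\max_{y\in K}\ell\cdot y+r_t-\ell\cdot\Phi_t.$$

Then $u_t\ge0$ and $\mathcal Au_t=0$ on $U$. On $K$, its minimum is $r_t$ and its maximum is $r_t+w$, where $w$ is the width of $K$ in direction $\ell$. Harnack's inequality gives $r_t+w\le Cr_t$, with $C$ depending only on $a$, $K$ and $U$. Thus $w=0$ in every direction, and $K$ is a point. □

In particular, this applies to every drift with an attracting periodic orbit.

**Drifts that depend on the noise level.** Observing a linear diffusion through a nonlinear chart adds an Itô correction of order $\epsilon$ to the drift. Anonymous (2027, Section D.3) computes the first small-noise coefficient of the defect for such models and notes that its vanishing is inconclusive. The first $N+1$ coefficients are enough to force infinite order.

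**Proposition 4** (Finite small-noise criterion). *Replace $b$ in (1) by $b+\epsilon c$, with $c$ smooth, and assume nonexplosion and (4). Suppose that, for every $x$ and every sufficiently small $h$, we have $\delta_h(x)=o(\epsilon^{N+1})$ as $\epsilon\downarrow0$. Then $(b+\epsilon c,a)$ has infinite order for every $\epsilon$. If also $a\succ0$ and $b,c,\sigma$ are globally Lipschitz, the means compose exactly for every $\epsilon$. These conclusions fail if $o$ is replaced by $O$.*

The proof is in Section D.

## 6 Related Work

**Composition of means.** The closest work is Anonymous (2027), from which we take the risk (9) and the starting points (2) and (3). That paper proves a $\Theta(\epsilon^2)$ risk order for one scalar family at arbitrary fixed lags. Theorem 2 treats general coefficients in every dimension, at small lags. Curvature bias in recursive forecasts is analyzed by Ben Taieb & Atiya (2016). For reaction networks, Grima (2015) and Anderson et al. (2020) identify nonlinear systems whose means agree with the deterministic rate equations, using special network structure or special initial laws. Churilov (2026) relates composition defects of projected linear dynamics to memory and Hankel rank.

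**Harmonic flows.** When $a=I$, condition (2) says that the flow consists of harmonic maps. Dodson et al. (2002) study such vector fields and distinguish them from fields satisfying only the first-order condition; see also Stepanov & Shandra (2005). Reich (1987) studies when compositions of planar harmonic maps are harmonic. We know of no earlier finite criterion for (2), and no earlier determination of the largest possible order.

**Techniques.** The triangular pairing in Theorem 1(a) adapts the relative-degree argument of nonlinear control (Isidori, 1995, Section 4.1), with a second-order operator in place of an input vector field. The iteration over shrinking balls in Section A is the classical device for proving that harmonic functions are analytic. Here it is applied only along the drift.

**Limitations.** For additive nondegenerate noise and $d\ge3$, we locate the largest finite order only between $N+1-d$ and $N+1$. The risk bounds concern small lags, and their exact constant at fixed $L>1$ is not determined. The examples in Theorem 3 are finely tuned, and their noise amplitude grows linearly. Proposition 4 is shown to be sharp for general drifts $b+\epsilon c$, not within transformed linear diffusions.

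## 7 Conclusion

For smooth Lipschitz diffusions with nondegenerate noise, conditional means either compose exactly or fail to do so at an order between $2$ and $d(d+1)/2+1$. Every such order occurs. The order can be computed by differentiating the coefficients, and it determines the small-lag rate of excess risk under the assumptions of Theorem 2 whenever $\Gamma>0$.

## A From Taylor Coefficients to All Lags

We prove Theorem 1(b). Differentiating (2) at $h=0$ gives (6). Conversely, (6) and part (a) give $\mathcal Av_j\equiv0$ for all $j$. It then suffices to show that $t\mapsto\nabla^2\Phi_t(x)$ is real analytic on $[0,\infty)$. This is immediate for analytic $b$, so assume $a\succ0$.

Let $B_r$ be the closed ball of radius $r$ about the origin. We use the interior Schauder estimate (Gilbarg & Trudinger, 2001, Theorem 6.2). There is a constant $C=C(a,r)$ such that every smooth solution of $\mathcal Au=0$ satisfies

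$$s|\nabla u(x)|+s^2|\nabla^2u(x)|\le C\sup_{|y-x|\le s}|u(y)| \tag{12}$$

whenever $0<s\le1$ and $|x|+s\le r+2$.

Fix $j\ge1$ and apply (12) to $v_i$ with $s=1/j$. Since $v_{i+1}=Dv_i\,b$,

$$\sup_{B_{r+2-(i+1)/j}}|v_{i+1}|\le C_1\,j\sup_{B_{r+2-i/j}}|v_i|,\qquad 0\le i<j,$$

with $C_1$ independent of $i$ and $j$. Thus $\sup_{B_{r+1}}|v_j|\le(r+2)(C_1j)^j$. Using $j^j\le e^jj!$ and (12) once more, with $s=1$, we obtain

$$\sup_{B_{r+1}}|v_j|+\|v_j\|_{C^2(B_r)}\le C_2^{j+1}j!. \tag{13}$$

For small $|s|$, trajectories starting in $B_r$ remain in $B_{r+1}$. Taylor's theorem, the identity $\partial_s^j\Phi_s=v_j\circ\Phi_s$, and (13) give

$$\Phi_s=\sum_{j\ge0}\frac{s^j}{j!}\,v_j,$$

with convergence in $C^2(B_r)$ for small $|s|$.

Now fix $x$ and $t\ge0$, and choose $r>|\Phi_t(x)|$. Near $x$ we have $\Phi_{t+s}=\Phi_s\circ\Phi_t$. By the chain rule, $\nabla^2\Phi_{t+s}(x)$ is a fixed linear function of the first two derivatives of $\Phi_s$ at $\Phi_t(x)$. It is therefore a convergent power series in $s$. □

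## B Defect and Risk Proofs

Put $\gamma=\epsilon h^p/p!$. All estimates in this section are uniform in $\epsilon\in(0,1]$. Call a quantity *negligible* if, for $h$ below a fixed threshold, it is $O((\epsilon h)^n)$ for every $n$.

### B.1 The leading defect

Fix a compact set $K$ and a closed ball $K'$ containing its unit neighborhood. Start the process at $x\in K$, and let $\tau$ be its exit time from the interior of $K'$. The coefficients are bounded on $K'$. For small $h$, the exponential martingale inequality gives

$$\Pr\nolimits_x(\tau\le h)\le2d\,e^{-c_0/(\epsilon h)}$$

for some $c_0>0$, and this is negligible. Together with Dynkin's formula, it shows that each fixed smooth $\varphi$ satisfies

$$\mathbb E_x[\mathbf 1_{t<\tau}\,\varphi(X_t)]=\varphi(x)+O(h),\qquad 0\le t\le h. \tag{14}$$

Itô's formula gives

$$\mathbb E_x\Phi_{h-(h\wedge\tau)}(X_{h\wedge\tau})=\Phi_h(x)+\epsilon\int_0^h\mathbb E_x\big[\mathbf 1_{t<\tau}\,(\mathcal A\Phi_{h-t})(X_t)\big]\,dt.$$

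By (4) and Cauchy–Schwarz, the left side differs negligibly from $m_h(x)$. On $K'$, Taylor's theorem gives $\mathcal A\Phi_s=s^{p-1}g/(p-1)!+O(s^p)$. Applying (14) and integrating yields

$$m_h=G_h+O(\gamma h),\qquad G_h:=\Phi_h+\gamma g.$$

This is the first formula in (8), and it holds on every compact set.

Let $y=G_h(x)+O(\gamma h)$. We have $y=x+O(h)$ and, locally, $D\Phi_h=I+O(h)$. Hence $m_h(y)=\Phi_{2h}(x)+2\gamma g(x)+O(\gamma h)$. Since $m_{2h}=\Phi_{2h}+2^p\gamma g+O(\gamma h)$,

$$m_h(y)-m_{2h}(x)=-(2^p-2)\gamma g(x)+O(\gamma h). \tag{15}$$

Taking $y=m_h(x)$ completes the proof of Proposition 1. □

### B.2 The upper bound

From now on, $K$ is the support of $\mu_0$ and $\rho$ is its density. Choose a smooth, compactly supported cutoff $\chi$ equal to one on the unit neighborhood of $K'$. Let $\widetilde\Phi_h$ be the flow of $\chi b$, and set

$$F=\widetilde\Phi_h+\theta\gamma\chi g,\qquad\theta=(2^p+1)/3.$$

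For small $h$, we have $\operatorname{Lip}(F)\le1+O(h)\le L$ and $|F(x)|\le|x|+1$. The expansions above give

$$F-m_h=(\theta-1)\gamma g+O(\gamma h)\ \text{ on }K',\qquad F\circ F-m_{2h}=(2\theta-2^p)\gamma g+O(\gamma h)\ \text{ on }K.$$

Consider the middle term of (9). Jensen's inequality gives $\mathbb E|m_h(X_h)|^4\le\mathbb E|X_{2h}|^4$, so (4) and Cauchy–Schwarz show that the event $\{\tau\le h\}$ contributes negligibly. On its complement, apply (14) to $|g|^2$. Summing the three terms,

$$\mathcal R(F,F)=\big[2(\theta-1)^2+(2\theta-2^p)^2\big]\gamma^2\|g\|^2_{L^2(\mu_0)}+O(\gamma^2h).$$

The bracket equals $(2^p-2)^2/3$, which proves the upper bound in (10). □

### B.3 The lower bound

**Maps close to the identity.** Suppose $\|T-\mathrm{id}\|_{C^1(K')}\le s\le1/2$. Then $T$ is injective on $K'$, and the contraction principle gives $T(K')\supset K$. The density of $T_\#\mu_0$ at $T(x)$ is $\rho(x)/\det DT(x)$, and it vanishes outside $T(K')$. By uniform continuity, this density differs from $\rho$ by at most $\omega(s)$ everywhere, where $\omega(s)\to0$ as $s\to0$.

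**The intermediate law.** Let $\xi_t$ be the stochastic flow with coefficients $\chi b$ and $\sqrt\epsilon\,\chi\sigma$. For smooth, compactly supported coefficients, this flow is smooth in space. Its derivatives solve the differentiated equations and have moments of all orders (Kunita, 1990, Chapter 4). The Burkholder–Davis–Gundy and Gronwall inequalities give, for $r=2d$,

$$\sup_x\,\mathbb E\sup_{t\le h}|\partial^\alpha(\xi_t(x)-x)|^r\le Ch^{r/2},\qquad|\alpha|\le2.$$

Integrate over $K'$ and use the Sobolev embedding $W^{2,r}\subset C^1$. By Markov's inequality, the event

$$E=\Big\{\sup_{t\le h}\|\xi_t-\mathrm{id}\|_{C^1(K')}\le h^{1/4}\Big\}$$

has probability $1-o(1)$. It is independent of $X_0$, and on it $X_h=\xi_h(X_0)$. Therefore

$$\mu_h(dy)\ge\Pr(E)\,\big(\rho(y)-\omega(h^{1/4})\big)_+\,dy. \tag{16}$$

**Coverage.** Fix $\eta>0$ and put $S=\{\rho\ge\eta\}$. We have $G_h\to\mathrm{id}$ in $C^1(K')$. For small $h$, the measure $(G_h)_\#(\mu_0|_S)$ is thus carried by $\{\rho\ge\eta/2\}$ and has density at most $\rho+o(1)$. By (16),

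$$(G_h)_\#(\mu_0|_S)\le C_h\,\mu_h,\qquad C_h=1+o(1).$$

**The risk.** For any admissible pair $F_1,F_2$,

$$|m_h\circ G_h-m_{2h}|\le|(m_h-F_2)\circ G_h|+L|G_h-F_1|+|F_2\circ F_1-m_{2h}|.$$

Take norms in $L^2(\mu_0|_S)$. Use (15) on the left. On the right, use coverage and $G_h=m_h+O(\gamma h)$. Cauchy–Schwarz then gives

$$(2^p-2)\gamma\,\|g\mathbf 1_S\|_{L^2(\mu_0)}-O(\gamma h)\le\sqrt{(C_h+L^2+1)\,\mathcal R(F_1,F_2)}.$$

The error term does not depend on the predictors. Divide by $\epsilon h^p$, let $h\downarrow0$, and then let $\eta\downarrow0$. This proves the lower bound in (10). □

## C The Extremal Diffusions

We prove Theorem 3. On $\mathbb R^d$, define

$$H=(I+zz^\top):\nabla^2=\Delta+r^2\partial_r^2,\qquad J=z_2\partial_1-z_1\partial_2,\qquad r=|z|.$$

The vector field $J$ generates rotations $O_t$, which commute with $H$. Let $\mathcal H$ be the space of smooth functions $f$ such that

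$$Hf=0,\qquad|\nabla^kf(z)|\le C_k(1+|z|)^{1-k}\quad\text{for every }k\ge0. \tag{17}$$

This space contains the coordinate functions and is preserved by $J$.

### C.1 Lipschitz solutions with independent Hessians

**Lemma 1.** *For every homogeneous harmonic polynomial $P$ of degree $l$, there is a smooth function $u_l$ on $[0,\infty)$ with $u_l(0)=1$ and $u_l(|z|^2)P(z)\in\mathcal H$.*

*Proof.* We have

$$H(r^{2n}P)=2n(2n+2l+d-2)\,r^{2n-2}P+(2n+l)(2n+l-1)\,r^{2n}P.$$

Define $u_l(s)=\sum_nc_ns^n$ by

$$c_0=1,\qquad c_{n+1}=-\frac{(2n+l)(2n+l-1)}{(2n+2)(2n+2l+d)}\,c_n.$$

The series converges for $|s|<1$, and $f=u_l(r^2)P$ solves $Hf=0$ in the unit ball.

Write $f=r\,\alpha(1/r)P(z/r)$. In the variable $w=1/r$, the equation becomes

$$(1+w^2)\alpha''-(d-1)w\alpha'+\big(d-1-l(l+d-2)\big)\alpha=0.$$

This linear equation has no real singular point. So $\alpha$ extends from $(1,\infty)$ to a smooth solution on $\mathbb R$, which extends $f$ to $\mathbb R^d$.

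The function $(z,t)\mapsto r\,\alpha(t/r)P(z/r)$ is smooth where $z\ne0$ and homogeneous of degree one. Its restriction to $t=1$ is $f$, which gives the bounds in (17). □

**Lemma 2.** *There are $f\in\mathcal H$ and a point $z_*$, with first two coordinates not both zero, such that the matrices*

$$\nabla^2\big[J^i(J^2+1)f\big](z_*),\qquad0\le i\le N-2, \tag{18}$$

*are linearly independent.*

*Proof.* *Step 1: interpolation.* We show that a harmonic polynomial can have any prescribed traceless Hessians at finitely many distinct points $y_m$. By duality, it suffices to consider traceless symmetric matrices $S_m$ with

$$\sum_mS_m:\nabla^2P(y_m)=0\quad\text{for every harmonic polynomial }P,$$

and to prove that they vanish.

Let $e,e'$ be orthonormal, with the numbers $e\cdot y_m$ distinct, and put $\nu=e+\sqrt{-1}\,e'$. The real and imaginary parts of $(\nu\cdot z)^{k+2}$ are harmonic. Therefore

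$$\sum_m(\nu^\top S_m\nu)(\nu\cdot y_m)^k=0\qquad\text{for all }k\ge0.$$

A Vandermonde argument gives $\nu^\top S_m\nu=0$, and its imaginary part gives $e^\top S_me'=0$. Since $e'\perp e$ was arbitrary, $e$ is an eigenvector of $S_m$. Such $e$ are dense in the sphere, so $S_m$ is a multiple of the identity. Being traceless, it is zero.

*Step 2: a harmonic polynomial with property (18).* Choose $N+1$ distinct angles in $[0,2\pi)$, including $0$ and $\pi/2$. For a harmonic polynomial $P$, put

$$M(t)=\nabla^2(P\circ O_t)(e_1)=O_t^\top\,\nabla^2P(O_te_1)\,O_t.$$

By Step 1, we can arrange that $M(0)=M(\pi/2)=0$ and that the values at the other $N-1$ angles form a basis of the traceless symmetric matrices.

Suppose a traceless symmetric $S$ satisfies $S:(M''+M)\equiv0$. Then $S:M$ is a combination of $\cos t$ and $\sin t$ that vanishes at $0$ and $\pi/2$. It vanishes identically, so $S=0$. The $N-1$ coordinates of $M''+M$ are thus linearly independent analytic functions, and their Wronskian is nonzero at some $t_*$. Since

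$$(M''+M)^{(i)}(t)=O_t^\top\,\nabla^2\big[J^i(J^2+1)P\big](O_te_1)\,O_t,$$

the matrices (18) are independent for $P$ at $O_{t_*}e_1$.

*Step 3: transfer to $\mathcal H$.* Split $P=\sum_lP_l$ into homogeneous parts and put

$$f_s=\sum_ls^{-l}u_l(|z|^2)P_l\in\mathcal H.$$

As $s\downarrow0$, we have $f_s(sz)\to P(z)$ locally with all derivatives. Dilations commute with $J$. For small $s$, we may therefore take $f=f_s$ and $z_*=sO_{t_*}e_1$. □

### C.2 An exactly composing oscillator

We use drifts of the form

$$b(x)=(x_2,\ -x_1+q(x),\ 0,\dots,0). \tag{19}$$

Put $q_j=\mathcal B^{j-1}q$ for $j\ge1$. By induction, each component of $v_j-q_je_2$ is a linear combination of $x_1,x_2,q_1,\dots,q_{j-1}$ with constant coefficients. So, for any $a$, the order is

$$p=\min\{j+1:\ a:\nabla^2q_j\not\equiv0\}. \tag{20}$$

Take $f$ and $z_*$ from Lemma 2. For small $\eta>0$, define

$$\zeta=z_1+\eta f,\qquad\psi=(\zeta,\ J\zeta,\ z_3,\dots,z_d).$$

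Since $Jz_1=z_2$, the bounds (17) give $\|D\psi-I\|\le1/2$ everywhere for small $\eta$. Thus $\psi$ is a bi-Lipschitz diffeomorphism of $\mathbb R^d$. Define a drift and a $d\times(d+1)$ noise matrix by

$$b^0\circ\psi=J\psi,\qquad\sigma^0\circ\psi=D\psi(z)\,[\,I\ \ z\,].$$

Both are smooth and, by (17), globally Lipschitz. The covariance $a^0=\sigma^0(\sigma^0)^\top$ satisfies $a^0\succeq I/4$.

The identity $J^2\zeta=-\zeta+\eta(J^2+1)f$ shows that $b^0$ has the form (19), with

$$q^0_j\circ\psi=\eta\,J^{j-1}(J^2+1)f\in\mathcal H.$$

Because $H\psi=0$, the chain rule gives $H(u\circ\psi)=(a^0:\nabla^2u)\circ\psi$ for every smooth $u$. Consequently

$$a^0:\nabla^2q^0_j\equiv0\qquad\text{for all }j\ge1. \tag{21}$$

Put $x_*=\psi(z_*)$. As $\eta\downarrow0$, the matrices $\eta^{-1}\nabla^2q_j^0(x_*)$ for $1\le j<N$ converge to those in (18). Fix $\eta$ small enough that they are independent. They remain independent on the closure of some open ball $U$ centered at $x_*$. Also $b^0(x_*)\ne0$, since $J$ does not vanish at $z_*$.

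In particular, $b^0$ is not affine. By (20) and (21), the diffusion with coefficients $(b^0,2\sigma^0)$ has infinite order. Proposition 1 and Corollary 1 show that its means compose exactly. This proves part (a).

### C.3 Breaking only the last identity

**The drift.** Choose $\ell$ with $\ell\cdot b^0(x_*)=1$, and put $\lambda(x)=\ell\cdot(x-x_*)$. Let $\varphi$ be smooth, compactly supported in $U$, and equal to $\lambda^{N+1}$ near $x_*$. For small $\theta>0$, let $b$ be the drift (19) with $q=q_1^0+\theta\varphi$.

We claim that, for $1\le j\le N$,

$$q_j-q_j^0=\theta\,\frac{(N+1)!}{(N+2-j)!}\,\lambda^{N+2-j}+O\big(|x-x_*|^{N+3-j}\big), \tag{22}$$

with a smooth remainder. This is clear for $j=1$. For the induction step, write

$$q_{j+1}-q_{j+1}^0=b^0\cdot\nabla(q_j-q_j^0)+\theta\varphi\,\partial_2q_j.$$

Here $b^0\cdot\nabla\lambda=1+O(|x-x_*|)$, and the last term is $O(|x-x_*|^{N+1})$. This gives (22) for $j+1$.

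Differentiating (22) twice at $x_*$ gives

$$\nabla^2q_j(x_*)=\nabla^2q_j^0(x_*)\quad(j<N),\qquad\nabla^2q_N(x_*)=\nabla^2q_N^0(x_*)+\theta(N+1)!\,\ell\ell^\top. \tag{23}$$

**The covariance.** Each $q_j$ equals $q_j^0$ outside the support of $\varphi$, and $q_j\to q_j^0$ in $C^2(\overline U)$ as $\theta\downarrow0$. For small $\theta$, the matrices $\nabla^2q_1,\dots,\nabla^2q_{N-1}$ are therefore independent on $\overline U$. Inverting their Gram matrix gives smooth symmetric matrices $E_1,\dots,E_{N-1}$ on $\overline U$, bounded as $\theta\downarrow0$, such that

$$E_i:\nabla^2q_j=\mathbf 1_{i=j},\qquad 1\le i,j<N.$$

Set

$$a^1=a^0-\sum_{j=1}^{N-1}\big(a^0:\nabla^2q_j\big)E_j.$$

By (21), the correction is compactly supported in $U$ and tends to zero uniformly with $\theta$. Extend it by zero, and fix $\theta$ so small that $a^1\succeq I/8$. By construction, $a^1:\nabla^2q_j\equiv0$ on $\mathbb R^d$ for $j<N$.

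By (21) and (23), the correction vanishes at $x_*$, and

$$a^1(x_*):\nabla^2q_N(x_*)=\theta(N+1)!\;\ell^\top a^0(x_*)\ell>0.$$

Thus $(b,a^1)$ has order $N+1$.

For $2\le p\le N$, use $a^1+\theta'\varphi E_{p-1}$ instead, with $\theta'>0$ small enough that this matrix is at least $I/16$. Its pairing with $\nabla^2q_j$ is zero for $j<p-1$ and equals $\theta'\varphi$ for $j=p-1$. The order is then $p$.

Finally, for any of these covariances $\bar a$, put

$$\sigma=4\,\bar a^{1/2}(a^0)^{-1/2}\sigma^0.$$

This matrix is smooth and equals $4\sigma^0$ outside a compact set, so it is globally Lipschitz. It satisfies $\sigma\sigma^\top=16\bar a\succeq I$, and the constant factor does not change the order. This proves part (b). □

## D The Small-Noise Criterion

We prove Proposition 4. Define

$$g_j(\epsilon,x)=\big[\mathcal A(\mathcal B+\epsilon\,c\cdot\nabla)^j\,\mathrm{id}\big](x).$$

This is a polynomial in $\epsilon$ of degree at most $j$. Suppose some $g_j$ is not identically zero, and let $\kappa$ be the first such index. Applying Theorem 1(a) at an $\epsilon$ with $g_\kappa(\epsilon,\cdot)\not\equiv0$ gives $\kappa\le N$; that proof uses only smoothness. Fix $x$ such that $g_\kappa(\cdot,x)$ is a nonzero polynomial, and put $p=\kappa+1$.

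The argument of Section B.1 uses the flow only for short times, and it applies at each fixed $\epsilon$. It gives

$$\delta_h(x)=-\frac{2^p-2}{p!}\,\epsilon\,g_\kappa(\epsilon,x)\,h^p+O(h^{p+1}). \tag{24}$$

Multiply $b,c,\sigma$ by a smooth, compactly supported cutoff equal to one on the ball of radius two about $x$. Let $\widetilde m_h$ and $\widetilde\delta_h$ be the resulting means and defect. The exit estimate of Section B.1 and (4) show that $m_h-\widetilde m_h$ is negligible on the unit ball about $x$. For small $h$, this ball contains $m_h(x)$, and the maps $\widetilde m_h$ are uniformly Lipschitz. Hence $\delta_h(x)-\widetilde\delta_h(x)$ is negligible.

Treat $s=\sqrt\epsilon$ as an additional, constant state coordinate. Smooth dependence on the initial state and the backward equation show that $u(s,h)=\widetilde\delta_h(x)$ is jointly smooth up to $s=0$ and $h=0$. The hypothesis gives

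$$\partial_s^nu(0,h)=0\qquad\text{for }n\le2N+2\text{ and all small }h.$$

Differentiate these identities $p$ times in $h$ at zero. By (24),

$$\partial_h^pu(s,0)=-(2^p-2)\,s^2g_\kappa(s^2,x).$$

This is a nonzero polynomial of degree at most $2N+2$ whose derivatives at zero vanish through order $2N+2$, a contradiction. So the order is infinite for every $\epsilon$. Under the additional hypotheses, Proposition 1 and Corollary 1 give exact composition.

For sharpness, take $b=0$ and let $(c,\sigma)$ be Lipschitz coefficients of order $N+1$ from Section 4. The parameter $\epsilon$ then only rescales time. The defect is $O((\epsilon h)^{N+1})$ at every state, but the order is finite and the means do not compose. □
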